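# Optimal Minimization of the Sum of Three Convex Functions with a Linear Operator That Arrives in Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $f(x)+g(x)+h(Kx)$ when the matrix $K$ and the smooth function $f$ are sums of pieces, each answering queries on its own timetable. For every prescribed schedule, and every submodular bound on the norms of the partial sums, we determine the minimax error up to absolute constants. Draw times independently from a distribution on the time axis. Take the expected norm of the part of $K$ that is silent across two draws, and add the expected smoothness of the part of $f$ that is silent across three. The minimax error is the minimum of this quantity over the distribution. A single-loop primal-dual algorithm attains it, and no randomized method improves on it. The constants do not depend on the number of pieces. We also treat unbounded domains and noisy gradients.

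## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^p} f(x)+g(x)+h(Kx). \tag{P}$$

Here $f,g,h$ are closed, proper and convex, $\nabla f$ is $L_f$-Lipschitz, $\|K\|\le L_K$, and $g,h$ have easy proximity operators. Ko and Won (2019) solve (P) at the optimal rate $O(L_f/N^2+L_K/N)$. Their algorithm, OS3X, has an unusual parameter: an arbitrary matrix $B$. Its step (6d) can be rearranged as

$$\tilde v^{k+1}=(K+B)^T\tilde y^{k+1}-B^T\big(\tilde y^k+\theta_k(\tilde y^k-\tilde y^{k-1})\big).$$

Thus $B$ cuts $K$ into two pieces, and the second piece sees only information that is one iteration old. Every such cut with $\|B\|=O(L_K)$ preserves the rate.

We ask how far this tolerance goes. Let

$$K=\sum_{j\in\mathcal J}K_j,\qquad f=\sum_{i\in\mathcal I}f_i\quad(f_i\text{ convex}),$$

with finite nonempty index sets. *If each piece answers on its own timetable, however irregular, what is the best achievable accuracy?* Such splittings occur in the standard applications of (P).

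**Graph-guided fused lasso.** The pieces of $K$ are the difference matrices of subgraphs. Their machines may differ in speed or be unavailable at different times.

**PET image reconstruction.** The data-fit term is a sum over subsets of projections, which are processed in a prescribed order. The discrete gradient is cheaper and can be applied more often.

### 1.1 Primal-dual formulation

Put $\mathcal L(x,y)=f(x)+g(x)+\langle Kx,y\rangle-h^*(y)$. For $z=(x,y)$ in $\mathcal Z=\mathbf{dom}\,g\times\mathbf{dom}\,h^*$, let

$$\mathcal G(\bar z,z)=\mathcal L(\bar x,y)-\mathcal L(x,\bar y),\qquad \mathcal G^\star(\bar z)=\sup_{z\in\mathcal Z}\mathcal G(\bar z,z).$$

The gap $\mathcal G^\star$ bounds the suboptimality of $\bar x$ in (P). Except in §4.1.2, the two domains lie in origin-centered balls of radii $\Omega_X$ and $\Omega_Y$.

**Profiles.** A *profile* is a nondecreasing submodular set function that vanishes on $\emptyset$. We are given profiles $L_f(\cdot)$ and $L_K(\cdot)$, not both zero, such that for all index sets $S$,

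$$\sum_{i\in S}\nabla f_i\ \text{ is }L_f(S)\text{-Lipschitz},\qquad \Big\|\sum_{j\in S}K_j\Big\|\le L_K(S). \tag{1}$$

If $\|K_j\|\le M_j$, the additive profile $\sum_{j\in S}M_j$ is always valid. For row blocks one can use the much smaller profile $\min\{L_K,(\sum_{j\in S}M_j^2)^{1/2}\}$. If $\nabla f_i$ is $L_i$-Lipschitz, one can use $\min\{L_f,\sum_{i\in S}L_i\}$.

**Schedules.** Time consists of slots $1,\dots,N$. A *schedule* gives each piece a set of delivery slots in $\{1,\dots,N-1\}$. Cutting after these slots divides time into the *epochs* of that piece. A query submitted during an epoch is answered at the end of that epoch. A query to $f_i$ returns $\nabla f_i(x)$, and a query to $K_j$ returns $(K_jx,K_j^Ty)$.

A method knows $g$, $h$, the profiles and the schedule. It may compute freely, and it must give its output during slot $N$. We assume that every $f_i$ has a delivery, and write $t_*<N$ for the first slot by whose end all of them have had one.

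### 1.2 Optimal rate of convergence

**Deterministic setting.** A piece is *silent* on a set of slots if that set lies within one of its epochs. Write $\mathcal S_f(\cdot)\subset\mathcal I$ and $\mathcal S_K(\cdot)\subset\mathcal J$ for the sets of silent pieces. A *clock* is a probability distribution $\nu$ on $\{t_*+1,\dots,N\}$. With $T_1,T_2,T_3$ independent draws from $\nu$, define

$$\mathcal E(\nu)=\Omega_X^2\,\mathbb E\,L_f\big(\mathcal S_f(T_1,T_2,T_3)\big)+\Omega_X\Omega_Y\,\mathbb E\,L_K\big(\mathcal S_K(T_1,T_2)\big). \tag{2}$$

We prove that **the minimax error on every schedule is $\mathcal E^\star=\min_\nu\mathcal E(\nu)$, up to absolute constants.**

When all pieces answer in every slot, they are silent only if the draws coincide. Then

$$\mathcal E^\star=\frac{L_f(\mathcal I)\Omega_X^2}{(N-1)^2}+\frac{L_K(\mathcal J)\Omega_X\Omega_Y}{N-1},$$

which is the rate of OS3X.

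**Stochastic setting.** Suppose that the gradients of one piece $f_1$ carry noise of variance at most $\chi^2$. Our upper bound then gains the term $\chi\Omega_X\sqrt{c(\nu)}$, where $c(\nu)$ is the probability that $f_1$ is silent on $\{T_1,T_2\}$. The resulting bound is optimal for periodic schedules.

### 1.3 Contributions

We give 1) an algorithm that attains (2) with at most one query per epoch, 2) a matching lower bound for each individual schedule, valid for randomized methods with any finite query budget, and 3) closed-form optimal rates for heterogeneous periods or delays. Section 5 draws consequences. For example, a schedule can permit the usual rates for $f+g$ and for $g+h\circ K$, yet permit no convergence for the sum of all three.

## 2 Related works

The rate for unsplit oracles is due to Chen et al. (2014) and Ko and Won (2019), and matrix parameters already appear in Ko et al. (2019). Lower bounds for the bilinear term are given by Nemirovsky (1992) and Ouyang and Xu (2021).

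Sliding methods call different oracles at different frequencies (Lan, 2016; Lan and Ouyang, 2022; Nguyen and Gasnikov, 2026). Two results are closest to ours.

- Kovalev and Borodich (2024, Theorem 3) handle any number of pieces, including nonlinear monotone ones, by nested loops. With $N_i$ steps at level $i$, their error is of order $\sum_i(4^iL_i/N_i^2+2^iM_i/N_i)$.
- Zhang and Jaillet (2025) update separable dual blocks with different periods and obtain a rate governed by a weighted mean of the periods. Their primal step uses a mixture of past iterates as its proximal center, a device we also use.

Both are upper bounds for regular schedules, stated in terms of the constants of individual pieces. For (P), we remove the exponential factors, allow arbitrary schedules, use norms of partial sums, and prove a matching lower bound.

Even et al. (2021) study heterogeneous delays in decentralized minimization, and Wu et al. (2022) study delay-adaptive step sizes. Minimax round complexity for delayed monotone variational inequalities is treated in arXiv:2612.09460. Lower bounds that depend on the pattern of computation are known in stochastic minimization (Woodworth et al., 2018; Tyurin, 2025). We know of no earlier schedule-by-schedule characterization for a split linear operator.

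Several ingredients are borrowed. The middle point is that of Lan (2012), and delayed correction of an operator estimate is in the spirit of Malitsky and Tam (2020). Lemma 3 is the weak maximum principle of potential theory on the line. The lower bound uses the greedy vectors of Edmonds (1970) and distributes a chain among oracles, as do Woodworth and Srebro (2016). Its treatment of adaptive queries is related to the block Krylov reduction of Chewi et al. (2023).

## 3 Algorithm

Rescaling $x$ and $y$ multiplies the profiles by $\Omega_X^2$ and $\Omega_X\Omega_Y$, and multiplies $\chi$ by $\Omega_X$. In this section and in the proofs we therefore take $\Omega_X=\Omega_Y=1$. Write $\Phi(z)=g(x)+h^*(y)$, with the convention $0\cdot\Phi=0$. Fix a clock $\nu$.

**Choice of the iteration times.** Let $T:(0,1]\to\{t_*+1,\dots,N\}$ be the quantile function of $\nu$. Let $n\in[N,2N)$ be a power of two. Iteration $k\in\{1,\dots,n\}$ is performed in slot $t(k)=T(k/n)$, and we set $t(0)=1$.

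**Choice of the groups.** Dyadic intervals are subsets of $(0,1]$, open on the left. A piece is called silent on such an interval $D$ if it is silent on $T(D)$.

A *block* is a dyadic interval $D=(a/n,b/n]$ of length at least $1/n$. We write $k\in D$ for $a<k\le b$, and attach to $D$

$$s=\max\{2a-b,0\},\qquad e=\min\{2b-a,n+1\},\qquad W_D=\{k\le n:s<k\le e\}.$$

Let $2D$ be the concentric interval of twice the length. Call $D$ *terminal* for a piece if $|D|=1/n$, or if the piece is silent on some dyadic interval of length $|D|/8$ inside $2D$. The piece *stops* at its maximal terminal blocks. These blocks partition $(0,1]$.

Let $\mathcal I_D$ and $\mathcal J_D$ be the sets of pieces that stop at $D$, and put

$$f_D=\sum_{i\in\mathcal I_D}f_i,\quad K_D=\sum_{j\in\mathcal J_D}K_j,\quad J_D(x,y)=(K_D^Ty,-K_Dx),$$
$$L_D=L_f(\mathcal I_D),\qquad M_D=L_K(\mathcal J_D).$$

All pieces in a group are queried at the same points. This is why only the norm of their sum matters.

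**Choice of the averaging weights.** Let $\pi$ minimize the convex function

$$H(\pi)=\sum_D\Big(\tfrac43L_D\,\pi(W_D)^3+M_D\,\pi(W_D)^2\Big) \tag{3}$$

over probability vectors on $\{1,\dots,n\}$. Put $A_k=(\pi_1+\dots+\pi_k)^2$, $A_0=0$ and $\gamma_k=A_k-A_{k-1}$.

**Choice of the step sizes.** Define weights $w(i,k)$ on pairs $0\le i<k\le n+1$ by adding the following contributions from every block $D$:

- $M_D\gamma_k$ on each of $(s,k)$ and $(k,e)$, for $k\in D$;
- $L_D\gamma_k(A_b-A_s)/A_b$ on $(s,k)$, for $s<k\le b$.

Blocks with $A_b=0$ contribute nothing, here or below. Let

$$C_k=\sum_{i<k\le i'}w(i,i'),\qquad \Gamma=2\max_k\partial_kH(\pi).$$

Lemma 3 shows that $C_k\le\Gamma/2$. Obtain $\omega$ from $w$ by adding $\Gamma-C_k$ to the pair $(k-1,k)$ for each $k\le n+1$. Then

$$\sum_{i<k\le i'}\omega(i,i')=\Gamma\qquad(1\le k\le n+1). \tag{4}$$

The inverse step size at iteration $k$ is $\eta_k=\sum_{i<k}\omega(i,k)>0$.

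---

**Algorithm 1** Primal-dual method for a prescribed schedule

**Initialization:** $\tilde z^0=0$. For each block, form the following as soon as the iterates involved exist:

$$x_D=\frac{\sum_{k\le s}\gamma_k\tilde x^k+(A_b-A_s)\tilde x^s}{A_b},\qquad \delta_D=\sum_{k\in D}\gamma_k(\tilde z^k-\tilde z^s). \tag{5a}$$

**for** $k=1,\dots,n$ **do**

$$u^k=\gamma_k\sum_{D\ni k}\Big((\nabla f_D(x_D),0)+J_D\tilde z^{s}\Big)+\sum_{D:\,e=k}J_D\delta_D \tag{5b}$$

$$\tilde z^k=\mathbf{prox}_{(\gamma_k/\eta_k)\Phi}\Big(\eta_k^{-1}\Big(\sum_{i<k}\omega(i,k)\tilde z^i-u^k\Big)\Big) \tag{5c}$$

**end for**

**Output:** $\bar z=\sum_{k=1}^n\gamma_k\tilde z^k$.

---

**Choice of the query times.** Consider a piece that stops at $D$.

- If $a>0$, query it at $x_D$ (for $f_i$) or at $\tilde z^s$ (for $K_j$) in its last epoch that ends before slot $t(a)$.
- If $a=0$, both points are zero. Request $\nabla f_i(0)$ in the first epoch. A matrix needs no query.
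- If the piece is a matrix and $b<n$, also query it at $\delta_D$ in its first epoch that starts after slot $t(b)$.

**Remark 1.** Lemma 2 shows that each epoch carries at most one query, which can be submitted in its first slot. The algorithm evaluates each proximity operator fewer than $2N$ times. If answers are summed within groups on arrival, it stores $O(\log N)$ vectors, whatever the number of pieces.

## 4 Convergence analysis

### 4.1 Deterministic setting

#### 4.1.1 Bounded domains

**Theorem 1.** *Assume (1). For every schedule and every clock $\nu$, Algorithm 1 respects the schedule, and*

$$\mathcal G^\star(\bar z)\le\Gamma\le10^6\,\mathcal E(\nu).$$

**Theorem 2.** *Fix the profiles, the radii, the schedule and an integer $q$. In sufficiently high dimension the following holds, with $g$ the indicator of the ball of radius $\Omega_X$ and $h=\Omega_Y\|\cdot\|$. For every randomized method that submits at most $q$ query vectors, there are convex quadratics $f_i$ and matrices $K_j$ satisfying (1) on which its expected suboptimality in (P) is at least $10^{-6}\mathcal E^\star$.*

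We have not tried to optimize the constants. A schedule is *periodic* if each piece $j$ delivers at the multiples of an integer $d_j\le N/2$.

**Corollary 1.** *On a periodic schedule, the minimax error is, up to absolute constants,*

$$\frac{\Omega_X^2}{N^2}\sum_{d\ge1}d\,L_f(\{i:d_i\ge d\})+\frac{\Omega_X\Omega_Y}{N}\sum_{d\ge1}L_K(\{j:d_j\ge d\}). \tag{6}$$

*For additive profiles, this is of order $\Omega_X^2\sum_iL_id_i^2/N^2+\Omega_X\Omega_Y\sum_jM_jd_j/N$.*

**Remark 2.** The same rate holds if each query to piece $j$ becomes usable exactly $d_j$ slots after submission, with many queries allowed in flight. Such an oracle is never faster than the periodic one. It is equally fast for queries submitted in the first slot of an epoch.

**Remark 3.** Theorem 1 uses only monotonicity and subadditivity of the profiles. It therefore applies to any splitting with $L_K(S)=\max_{S'\subset S}\|\sum_{j\in S'}K_j\|$. Submodularity is used for the lower bounds.

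#### 4.1.2 Unbounded domains

Following Ko and Won (2019), we use the perturbed gap

$$\tilde{\mathcal G}(\bar z,v)=\sup_{z\in\mathcal Z}\{\mathcal G(\bar z,z)-\langle v,\bar z-z\rangle\}.$$

**Theorem 3.** *Assume (1), let the domains be arbitrary, and suppose that $\mathcal L$ has a saddle point $\hat z$ of norm $R$. Run Algorithm 1 with $\Omega_X=\Omega_Y=1$, so that $\Gamma\le10^6\mathcal E(\nu)$. Then $\|\tilde z^k-\hat z\|\le\sqrt2R$ for all $k$, and some $v$ satisfies*

$$\|v\|\le2\Gamma R,\qquad\tilde{\mathcal G}(\bar z,v)\le3\Gamma R^2.$$

### 4.2 Stochastic setting

Return to bounded domains. Suppose that each answer of $f_1$ has an error with conditional mean zero and conditional second moment at most $\chi^2>0$, given the history at submission. In the rescaled variables put $\kappa=\chi/\sqrt{c(\nu)}$. Replace $M_D$ by $M_D+\kappa$ at every block where $f_1$ stops.

**Theorem 4.** *With this change, for an absolute constant $C$,*

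$$\mathbb E\,\mathcal G^\star(\bar z)\le C\big(\mathcal E(\nu)+\chi\Omega_X\sqrt{c(\nu)}\big).$$

**Corollary 2.** *On a periodic schedule with one noisy gradient per epoch of $f_1$, the minimax error is, up to absolute constants, (6) plus $\chi\Omega_X\sqrt{d_1/N}$.*

### 4.3 Outline of the proofs

All upper bounds come from one inequality.

**Proposition 1.** *Fix $z\in\mathcal Z$, and put $\tilde z^0=0$ and $\tilde z^{n+1}=z$. Suppose that each $\tilde z^k$, $1\le k\le n$, is either computed from its predecessors by (5) or equal to $z$. Then*

$$\mathcal G(\bar z,z)+\frac\Gamma4\sum_{k=1}^{n+1}\|\tilde z^k-\tilde z^{k-1}\|^2\le\frac\Gamma2\|z\|^2.$$

The weights $w$ pay for the errors caused by late answers. Condition (4) makes the distances to $z$ telescope, and the choice of $\pi$ keeps $\Gamma$ small. For Theorem 2 we assign a coordinate to each slot and let each piece couple coordinates only while it is silent. The minimax theorem then selects couplings that are hard for all clocks at once. Full proofs are in the Supplementary Material.

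## 5 Examples

Throughout this section $\Omega_X=\Omega_Y=1$. Unless stated otherwise, $f$ answers in every slot and we display only the term due to $K$.

**The matrix parameter of OS3X.** Let $K+B$ have period $1$ and norm at most $\alpha$. Let $-B$ have period $d$ and norm at most $\beta$. The optimal rate is $(\alpha+d\beta)/N$. So $B$ can be $d$ steps late without changing the order of this term exactly when $d\beta=O(\alpha+\beta)$.

**Costs add across time scales.** Take $M_j=2^{-j}$ and $d_j=2^j$ for $1\le j\le m$, where $2^m\le N/2$. Delaying any one piece leaves the rate at $1/N$. Delaying all of them makes it $m/N$. Taking the largest of the separate lower bounds, which suffices for three terms, loses a factor $m$ here.

**Rotating outages.** Let $K$ have $m=d^2$ row blocks of norm at most $1/d$, so that $L_K(S)=\sqrt{|S|/m}$ is valid. Let $N=md$. Row block $j$ has the single long epoch $\{(j-1)d+1,\dots,jd\}$ and otherwise answers in every slot.

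The uniform clock contributes at most $2/(N-1)$ to (2), so the outages do not affect the rate. Waiting for all row blocks at every iteration gives only $d/N$. So does the best guarantee available from the additive profile.

**Order matters.** Leave $f$ and $K$ unsplit. Let $f$ deliver only in the first $N/2$ slots, and $K$ only in the remaining ones. If $L_f=0$ or $L_K=0$, the usual rate holds. In general, every clock gives mass at least $1/2$ to one half of the time axis, so

$$\mathcal E^\star\ge\min\{L_f/8,\;L_K/4\}$$

for every $N$.

## 6 Discussion

The tolerance of OS3X to its matrix parameter is the simplest case of (2). Delay costs in proportion to the norm of the part of $K$ that is silent, measured on the most favorable clock. The gradient and the operator must share that clock.

Three questions remain open. First, our algorithm needs the schedule in advance, and we do not know whether (2) is attainable with one query per epoch when the schedule is revealed online. Second, the hard instance depends on the schedule, so Theorem 2 does not cover methods that choose the order of their calls adaptively or at random. Third, we have proved optimality of the noise term only for periodic schedules.

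# Supplementary Material

## A Dyadic intervals and parameters

Let $\Lambda$ be a profile on one family of pieces, let $\Lambda_{\max}$ be its value on the whole family, and let $r\in\{2,3\}$. Write $\mathcal S(D)$ for the pieces silent on $D$, and set

$$E_r=\mathbb E\,\Lambda(\mathcal S(T_1,\dots,T_r)),\qquad \Sigma_r=\sum_D|D|^r\Lambda(\mathcal S(D)).$$

The sum runs over all dyadic intervals, and it converges because $r>1$.

**Lemma 1.** *We have $\Sigma_r/2\le E_r\le7^r\Sigma_r$. If $S_D$ is the set of pieces that stop at the block $D$, then*

$$\sum_D|D|^r\Lambda(S_D)\le(1+4\cdot8^r)E_r. \tag{7}$$

*Proof.* Write $T_i=T(\tau_i)$ with $\tau_i$ independent and uniform on $(0,1]$.

A given $D$ is the smallest dyadic interval containing all the $\tau_i$ with probability $(1-2^{1-r})|D|^r\ge|D|^r/2$. On that event $\mathcal S(D)\subset\mathcal S(T_1,\dots,T_r)$. Hence $E_r\ge\Sigma_r/2$.

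Conversely, if the convex hull of the $\tau_i$ has length $\rho>0$, it contains a dyadic interval $D$ with $\rho/4<|D|\le\rho/2$. Since $T$ is monotone, $\mathcal S(T_1,\dots,T_r)\subset\mathcal S(D)$. Moreover, all the $\tau_i$ lie within distance $3|D|$ of $D$. For a fixed $D$ this has probability at most $(7|D|)^r$. Hence $E_r\le7^r\Sigma_r$.

In (7), the blocks of length $1/n$ contribute at most

$$n^{1-r}\Lambda_{\max}\le\Lambda_{\max}\sum_t\nu_t^r\le E_r.$$

For a longer block, $S_D$ is covered by the sets $\mathcal S(D')$ with $D'\subset2D$ and $|D'|=|D|/8$. Each $D'$ occurs for at most two blocks. By monotonicity and subadditivity, the longer blocks contribute at most $2\cdot8^r\Sigma_r\le4\cdot8^rE_r$. ∎

**Lemma 2.** *Each query of Algorithm 1 can be submitted in the first slot of its epoch and is answered before it is used. No epoch of a piece carries two queries.*

*Proof.* Say that an epoch is *inside* the block $(a/n,b/n]$ if all its slots lie strictly between $t(a)$ and $t(b)$. Suppose that a piece is silent on none of the four quarters of a block. It then has four distinct deliveries in $[t(a),t(b))$, and hence at least three epochs inside the block.

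A piece that stops at $(0,1]$ needs at most the query $\nabla f_i(0)$. This initial query is always answered by the end of slot $t_*<t(1)$.

Now let a piece stop at $D\ne(0,1]$. The parent of $D$ is not terminal, and its double contains $D$ and both neighbors of $D$ of the same length. So the piece has at least three epochs inside $D$, and inside each such neighbor that lies in $(0,1]$.

If $a>0$, its last epoch ending before $t(a)$ is therefore inside $(s/n,a/n]$. That epoch starts after iteration $s$ and ends before iteration $a$. Similarly, if $b<n$, its first epoch starting after $t(b)$ ends before iteration $e$. This proves the timing claims.

Apart from the initial query, the piece uses only the first and last epochs inside each of its stopping blocks. The first serves the preceding block, and the last serves the following block. These epochs are all distinct, and none contains slot $1$. ∎

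**Lemma 3.** *We have $C_k\le\Gamma/2$ for $1\le k\le n+1$, and $\Gamma\le10^6\mathcal E(\nu)$.*

*Proof.* Put

$$U_k=\partial_kH(\pi)=\sum_{D:\,k\in W_D}\big(4L_D\pi(W_D)^2+2M_D\pi(W_D)\big).$$

A block contributes to $C_k$ only if $s<k\le e$. Its contribution is at most

$$M_D(A_b-A_a)+L_D(A_b-A_s)^2/A_b.$$

Since $A_b-A_s\le2\sqrt{A_b}\,\pi(W_D)$ and $A_b\le 1$, we get $C_k\le U_{\min\{k,n\}}\le\Gamma/2$.

By optimality of $\pi$, $U$ is constant on the support of $\pi$. Its value there is $\sum_k\pi_kU_k\le3H(\pi)$. Let $k$ lie outside the support. Every interval $W_D$ of positive mass that contains $k$ also contains the nearest support point to the left of $k$ or the nearest one to the right. Hence $U_k\le6H(\pi)$.

The uniform distribution gives $W_D$ mass at most $3|D|$. Comparing $\pi$ with it and using (7),

$$\Gamma\le12\sum_D\big(36L_D|D|^3+9M_D|D|^2\big)\le432\cdot2049\,\mathcal E(\nu)\le10^6\mathcal E(\nu).\qquad∎$$

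## B Upper bounds

**Proof of Proposition 1.** *Proximal steps.* If $\tilde z^k$ is given by (5c), it minimizes

$$\gamma_k\Phi+\langle u^k,\cdot\rangle+\tfrac12\sum_{i<k}\omega(i,k)\|\cdot-\tilde z^i\|^2.$$

Strong convexity gives

$$\gamma_k(\Phi(\tilde z^k)-\Phi(z))+\langle u^k,\tilde z^k-z\rangle\le\tfrac12\sum_{i<k}\omega(i,k)\big(\|z-\tilde z^i\|^2-\|z-\tilde z^k\|^2-\|\tilde z^k-\tilde z^i\|^2\big).$$

If $\tilde z^k=z$, both sides vanish. The right side also vanishes for $k=n+1$.

For any numbers $\psi_k$, (4) gives $\sum_{i<k}\omega(i,k)(\psi_i-\psi_k)=\Gamma(\psi_0-\psi_{n+1})$. Summing over $k$ and using convexity of $\Phi$, we obtain

$$\Phi(\bar z)-\Phi(z)+\sum_{k\le n}\langle u^k,\tilde z^k-z\rangle\le\frac\Gamma2\|z\|^2-\frac12\sum_{i<k\le n+1}\omega(i,k)\|\tilde z^k-\tilde z^i\|^2. \tag{8}$$

*Smooth pieces.* Put $\bar x^k=A_k^{-1}\sum_{i\le k}\gamma_i\tilde x^i$. A term multiplied by $A_k=0$ is read as zero. The function $f_D$ lies above its linearization at $x_D$ and exceeds it by at most $\frac{L_D}2\|\cdot-x_D\|^2$. Therefore

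$$A_bf_D(\bar x^b)-A_af_D(\bar x^a)-(A_b-A_a)f_D(x)\le\sum_{k\in D}\gamma_k\langle\nabla f_D(x_D),\tilde x^k-x\rangle+\frac{L_DA_b}2\|\bar x^b-x_D\|^2. \tag{9}$$

We have $A_b(\bar x^b-x_D)=\sum_{s<k\le b}\gamma_k(\tilde x^k-\tilde x^s)$. By Cauchy–Schwarz, the last term of (9) is at most

$$\frac{L_D(A_b-A_s)}{2A_b}\sum_{s<k\le b}\gamma_k\|\tilde z^k-\tilde z^s\|^2. \tag{10}$$

The stopping blocks of each piece partition $(0,1]$, so the left sides of (9) sum to $f(\bar x)-f(x)$.

*Matrix pieces.* Each $J_D$ is skew, and $\sum_{D\ni k}K_D=K$ for every $k$. Hence

$$\langle K\bar x,y\rangle-\langle Kx,\bar y\rangle=\sum_D\sum_{k\in D}\gamma_k\langle J_D\tilde z^k,\tilde z^k-z\rangle.$$

The inner sum equals

$$\sum_{k\in D}\gamma_k\langle J_D\tilde z^s,\tilde z^k-z\rangle+\langle J_D\delta_D,\tilde z^e-z\rangle+\sum_{k\in D}\gamma_k\langle J_D(\tilde z^k-\tilde z^s),\tilde z^k-\tilde z^e\rangle.$$

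The first two terms are the contribution of $J_D$ to the left side of (8). This includes the case $e=n+1$, where the second term is zero. The third term is at most

$$\frac{M_D}2\sum_{k\in D}\gamma_k\big(\|\tilde z^k-\tilde z^s\|^2+\|\tilde z^e-\tilde z^k\|^2\big). \tag{11}$$

Summed over blocks, (10) and (11) equal $\frac12\sum_{i<k}w(i,k)\|\tilde z^k-\tilde z^i\|^2$. So $\mathcal G(\bar z,z)$ exceeds the left side of (8) by at most this amount. Finally, $\omega-w$ is nonnegative, and it is at least $\Gamma/2$ on consecutive pairs. ∎

**Proof of Theorem 1.** On $\mathcal Z$ we have $\|z\|^2\le2$. Apply Proposition 1 and Lemmas 2 and 3. ∎

**Proof of Theorem 3.** Apply Proposition 1 with $z=\hat z$ to the sequence $\tilde z^1,\dots,\tilde z^k,\hat z,\dots,\hat z$. Since $\mathcal G(\cdot,\hat z)\ge0$, we get $\|\tilde z^k-\hat z\|^2\le2R^2$. The actual output therefore satisfies $\|\bar z\|\le(1+\sqrt2)R$.

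Let $z^\circ$ maximize the closed, strongly concave function $\mathcal G(\bar z,\cdot)-\frac\Gamma2\|\cdot\|^2$. Its optimality condition and Proposition 1 give, for all $z\in\mathcal Z$,

$$\mathcal G(\bar z,z)\le\mathcal G(\bar z,z^\circ)+\Gamma\langle z^\circ,z-z^\circ\rangle\le\Gamma\langle z^\circ,z\rangle-\tfrac\Gamma2\|z^\circ\|^2.$$

Taking $z=\hat z$ yields $\|z^\circ\|\le2R$. With $v=-\Gamma z^\circ$,

$$\tilde{\mathcal G}(\bar z,v)\le\Gamma\langle z^\circ,\bar z\rangle-\tfrac\Gamma2\|z^\circ\|^2\le\tfrac\Gamma2\|\bar z\|^2\le3\Gamma R^2.\qquad∎$$

**Proof of Theorem 4.** Apply (7) also to $\Lambda(S)=\mathbf 1\{1\in S\}$ with $r=2$. The proof of Lemma 3 then gives $\Gamma\le10^6(\mathcal E(\nu)+\kappa c(\nu))$.

Let $D$ range over the stopping blocks of $f_1$. Write $\varepsilon_D$ for the gradient error and $\alpha_D=A_b-A_a$, so that $\sum_D\alpha_D=1$. In the proof of Proposition 1, each such block adds the term

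$$-\sum_{k\in D}\gamma_k\langle\varepsilon_D,\tilde x^k-x\rangle\le\frac\kappa2\sum_{k\in D}\gamma_k\|\tilde x^k-\tilde x^s\|^2+\frac{\alpha_D\|\varepsilon_D\|^2}{2\kappa}+\alpha_D\langle\varepsilon_D,x-\tilde x^s\rangle.$$

The increase in $M_D$ absorbs the first term on the right. The second terms have total expectation at most $\chi^2/(2\kappa)$.

The errors are martingale differences, and $\tilde x^s$ is known when the query for $D$ is submitted. Hence

$$\mathbb E\sup_{\|x\|\le1}\sum_D\alpha_D\langle\varepsilon_D,x-\tilde x^s\rangle\le\chi\Big(\sum_D\alpha_D^2\Big)^{1/2}\le\chi\sqrt{\frac\Gamma{2\kappa}}\le\frac{\chi^2}{2\kappa}+\frac\Gamma4,$$

where we used $\kappa\alpha_D\le C_b\le\Gamma/2$. Thus $\mathbb E\,\mathcal G^\star(\bar z)\le\frac54\Gamma+\chi^2/\kappa$. Substituting $\kappa=\chi/\sqrt{c(\nu)}$ completes the proof. ∎

## C Lower bound

We use two standard facts.

*Greedy increments* (Edmonds, 1970). Add distinct pieces one at a time, starting from $\emptyset$, and assign to each the resulting increase of $\Lambda$. The increments of the pieces in any set $S$ sum to at most $\Lambda(S)$.

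*Minimax theorem* (Sion, 1958). For a continuous convex-concave function on a product of convex sets, one of which is compact, the infimum and supremum can be exchanged.

### C.1 From profiles to weighted intervals

Consider weights $m_{j,I}\ge0$, where $I\subset\{t_*+1,\dots,N\}$ is an interval on which piece $j$ is silent. Call them *admissible* for $\Lambda$ if

$$\sum_{j\in S}\sum_{I\ni t}m_{j,I}\le\Lambda(S)\qquad\text{for all }S\text{ and }t. \tag{12}$$

**Lemma 4.** *There are admissible weights for $L_f(\cdot)$ and for $L_K(\cdot)$ whose totals $\alpha_I=\sum_{i\in\mathcal I}m_{i,I}$ and $\beta_I=\sum_{j\in\mathcal J}m_{j,I}$ satisfy*

$$\sum_I\big(\alpha_I\nu(I)^3+\beta_I\nu(I)^2\big)\ge\mathcal E^\star/2058\qquad\text{for every clock }\nu.$$

*Proof.* The left side is linear in the weights and convex in $\nu$, and the admissible weights form a compact convex set. By the minimax theorem we may let the weights depend on $\nu$. Since $6\cdot7^3=2058$, Lemma 1 reduces the claim to finding admissible weights with

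$$\sum_{j,I}m_{j,I}\nu(I)^r\ge\Sigma_r/6.$$

Let $\hat D$ be the parent of a dyadic interval $D$, with $\mathcal S(\hat D)=\emptyset$ when $D=(0,1]$. Then $\mathcal S(\hat D)\subset\mathcal S(D)$. Add the new pieces to $\mathcal S(\hat D)$ one at a time, and let $m_{j,D}$ be their increments. Their total is $\Delta_D=\Lambda(\mathcal S(D))-\Lambda(\mathcal S(\hat D))$, and

$$\sum_D|D|^r\Delta_D=(1-2^{1-r})\Sigma_r\ge\Sigma_r/2. \tag{13}$$

Along any nested chain of dyadic intervals, the increments of the pieces in $S$ sum to at most $\Lambda(S)$.

Let $I(D)$ be the smallest interval of slots containing $T(D)$, so that $\nu(I(D))\ge|D|$. We build the weights in two parts.

*Intervals with at least two slots.* If $I(D)$ has at least two slots, add $m_{j,D}$ to the weight of $(j,I(D))$. If such an interval contains $t$, it contains $\{t-1,t\}$ or $\{t,t+1\}$. Every $D$ with $I(D)\supset\{t,t+1\}$ contains the point $\sum_{t'\le t}\nu_{t'}$, so these $D$ form a chain. This part therefore contributes at most $2\Lambda(S)$ to the left side of (12).

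*Single slots.* For each slot $t$, give the pairs $(j,\{t\})$ the greedy increments of any ordering of all the pieces. This contributes at most $\Lambda(S)$ to (12), and it contributes $\Lambda_{\max}\nu_t^r$ to the objective. That amount dominates the terms of (13) with $I(D)=\{t\}$. Indeed, only the maximal such $D$ can have $\Delta_D\ne0$, and they are disjoint with total length at most $\nu_t$.

Dividing all weights by three proves the claim. ∎

### C.2 The hard instance

Fix the weights of Lemma 4 and put $\lambda=\mathcal E^\star/205800$. Coordinates are indexed by $t_*,\dots,N$. For an interval $I$ of slots, let $I^+=I\cup\{\min I-1\}$. For a probability vector $\mu$ and a real vector $\phi$ on the coordinates, set

$$V_I=\min_{c\in\mathbb R}\sum_{t\in I^+}\mu_t(\phi_t-c)^2,\qquad \Psi(\mu,\phi)=\sum_I\Big(\frac{\alpha_I}4V_I+\frac{\beta_I}2\sqrt{\mu(I^+)V_I}\Big).$$

**Lemma 5.** *Some strictly positive $\mu$ satisfies $\Psi(\mu,\phi)\ge\lambda$ whenever $\phi_{t_*}=1$ and $\phi_N=0$.*

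*Proof.* Clipping $\phi$ to $[0,1]$ increases no $V_I$, so we restrict to such $\phi$. The function $\Psi$ is continuous. It is convex in $\phi$ because $\sqrt{V_I}$ is a seminorm. It is concave in $\mu$ because $V_I$ is concave, as is the geometric mean of two nonnegative concave functions.

Given $\phi$, put $\psi_t=\min_{t'\le t}\phi_{t'}$ and $\nu_t=\psi_{t-1}-\psi_t$. Then $\nu$ is a clock. Take $\mu_t=(\nu_t+\nu_{t+1})/2$, with $\nu_{t_*}=\nu_{N+1}=0$, so that $\mu(I^+)\ge\nu(I)$.

Whenever $\nu_t>0$, we have $[\psi_t,\psi_{t-1}]\subset[\phi_t,\phi_{t-1}]$. Therefore, for every $c$,

$$\sum_{t\in I^+}\mu_t(\phi_t-c)^2\ge\sum_{t\in I}\frac{\nu_t}2\big((\phi_{t-1}-c)^2+(\phi_t-c)^2\big)\ge\frac12\sum_{t\in I}\int_{\psi_t}^{\psi_{t-1}}(u-c)^2\,du\ge\frac{\nu(I)^3}{24}.$$

Lemma 4 gives $\Psi(\mu,\phi)\ge\mathcal E^\star/(96\cdot2058)$. By the minimax theorem, a single $\mu$ achieves this bound for all $\phi$.

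Mix that $\mu$ with the uniform distribution in proportions $24:1$. Since $\Psi$ is nondecreasing and homogeneous of degree one in $\mu$, the bound is multiplied by at least $24/25$. This gives $\lambda$. ∎

Let $\xi=(\sqrt{\mu_t})_t$, a unit vector, and let $\xi_I$ be its normalized restriction to $I^+$. Let $P_I$ be the orthogonal projection onto the vectors supported on $I^+$ and orthogonal to $\xi$. For $x_t=\xi_t\phi_t$ we have $V_I=\|P_Ix\|^2$.

Write $\|P_Ix\|$ as the maximum of $\langle\zeta_I,x\rangle$ over the unit ball of the range of $P_I$. Lemma 5 and the minimax theorem give fixed vectors $\zeta_I$ in these balls such that

$$\sum_I\Big(\frac{\alpha_I}4\|P_Ix\|^2+\frac{\beta_I}2\sqrt{\mu(I^+)}\,\langle\zeta_I,x\rangle\Big)\ge\lambda\quad\text{whenever }x_{t_*}=\xi_{t_*},\ x_N=0. \tag{14}$$

Choose $i_*\in\mathcal I$ whose first delivery is $t_*$, and define

$$f_i(x)=\frac14\sum_Im_{i,I}\|P_Ix\|^2-\mathbf 1\{i=i_*\}\,\frac{\lambda x_{t_*}}{\xi_{t_*}},\qquad K_j=\frac12\sum_Im_{j,I}\,\xi_I\zeta_I^T.$$

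We check (1). A coordinate $t$ lies in $I^+$ only if $t\in I$ or $t+1\in I$. So (12) gives

$$\sum_{j\in S}\sum_Im_{j,I}\|x_{I^+}\|^2\le2\Lambda(S)\|x\|^2.$$

This bounds the Hessian of $\sum_{i\in S}f_i$ by $L_f(S)$. Together with $\langle y,\xi_I\rangle\langle\zeta_I,x\rangle\le\frac12(\|x_{I^+}\|^2+\|y_{I^+}\|^2)$, it also bounds $\|\sum_{j\in S}K_j\|$ by $L_K(S)$.

Let $F(x)=f(x)+\|Kx\|$. We claim that

$$F(\xi)=-\lambda,\qquad F(x)\ge-\lambda/4\quad\text{if }x_N=0. \tag{15}$$

The equality holds because $P_I\xi=0$ and $K\xi=0$. For the inequality put $\theta=x_{t_*}/\xi_{t_*}$. If $\theta\le0$, then $F(x)\ge0$. If $\theta>0$, apply (14) to $x/\theta$ and use $\|Kx\|\ge\langle\xi,Kx\rangle$. The quadratic part of $F$ and the term $\|Kx\|$ are nonnegative and homogeneous of degrees two and one. Hence

$$F(x)\ge\lambda\min\{\theta,\theta^2\}-\lambda\theta\ge-\lambda/4.$$

### C.3 Proof of Theorem 2

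It remains to hide coordinate $N$ from an arbitrary method.

*Lifting.* Let $E$ be the space of matrices with rows $t_*,\dots,N$ and $p_0$ columns, under the Frobenius norm. Let $P_I$ and $K_j$ act by left multiplication, and let the linear term of $f_{i_*}$ act on the first column only. Condition (1) is preserved. The lifted objective satisfies $\mathbf F(X)\ge F(Xe_1)$, and its minimum over the unit ball is at most $-\lambda$.

Let $Q$ be a Haar-distributed orthogonal map of $E$. Give the method the pieces $f_i\circ Q$ and $Q^TK_jQ$. The functions $g$ and $h$ are invariant under $Q$.

*New directions are Gaussian.* List the submitted vectors and delivered answers in chronological order, and treat the primal output as a final submitted vector. Let the history record the method's random seed and the pairs $(v,Qv)$ listed so far. Let $V$ be the span of the listed vectors.

Conditionally on the history, $Q$ is uniform among the orthogonal maps consistent with these pairs. This follows by induction. For a submitted vector, $v$ is determined by the history and we reveal $Qv$. For an answer, $Qv$ is determined by the history and we reveal $v$.

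Suppose that a submitted vector $v$ has component $v'\ne0$ orthogonal to $V$. Then $Qv'/\|v'\|$ is conditionally uniform on the unit sphere of $(QV)^\perp$. Multiply it by an independent chi variable with $\dim V^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $QV$. The result $Z$ is standard Gaussian in $E$, is independent of the preceding history, and satisfies

$$Qv\in QV+\mathbb RZ. \tag{16}$$

If $v'=0$, take a fresh Gaussian $Z$. Adding the auxiliary variables to the history does not change the conditional law of $Q$.

After padding with fresh matrices if needed, we have $q+1$ independent standard Gaussian matrices. Let $\mathcal W\subset\mathbb R^{p_0}$ be the span of all their rows. Its law is rotation invariant and its dimension is at most $N(q+1)$, so

$$\mathbb E\|P_{\mathcal W}e_1\|^2\le N(q+1)/p_0. \tag{17}$$

*Information does not outrun the schedule.* Let $E_t$ be the space of matrices whose rows of index greater than $t$ lie in $\mathcal W$. These spaces increase with $t$. We claim that

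- $Qv\in E_{t-1}$ for every vector $v$ submitted in slot $t$;
- $Qv\in E_t$ for every answer $v$ delivered at the end of slot $t$.

We argue by chronological induction. The first claim follows from (16), since all rows of $Z$ lie in $\mathcal W$.

For the second, $t$ ends an epoch of the answering piece. If one of its intervals has $\max I>t$, then $\min I>t$, and so $I^+\subset\{t,\dots,N\}$. Each row of the rotated answer with index greater than $t$ is thus a combination of rows of the rotated query with index at least $t$. Those rows lie in $\mathcal W$. The linear term affects only row $t_*$, and it is delivered only when $t\ge t_*$. This proves the claim.

*Conclusion.* The rotated output $X=Q\bar x$ lies in $E_{N-1}$, so its last row is in $\mathcal W$. We may assume $\|X\|\le1$, since otherwise the error is infinite. Then $|(Xe_1)_N|\le\|P_{\mathcal W}e_1\|$.

Let $\ell$ be a Lipschitz constant of $F$ on the unit ball. It does not depend on $p_0$. By (15) and (17), the expected suboptimality is at least

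$$\tfrac34\lambda-\ell\sqrt{N(q+1)/p_0}.$$

For large $p_0$ this is at least $\lambda/2\ge10^{-6}\mathcal E^\star$. The bound is an average over $Q$, so some fixed $Q$ attains it. ∎

## D Periodic schedules

**Proof of Corollary 1.** By Theorems 1 and 2, it suffices to compare $\mathcal E^\star$ with (6).

For the upper bound, take $\nu$ uniform on the last $\lceil N/2\rceil$ slots. This is a clock because $t_*\le N/2$. If the smallest interval containing the draws has $d$ slots, then only pieces of period at least $d$ can be silent. This event has probability at most $4/N$ for two draws, and at most $24d/N^2$ for three. Summing over $d$ bounds $\mathcal E^\star$ by a constant times (6).

For the lower bound, let $m_j$ be the greedy increments of $\Lambda$ in order of decreasing period. Piece $j$ has at most $2N/d_j$ epochs. For every clock, Jensen's inequality gives

$$E_r\ge\sum_jm_j\sum_{I\text{ an epoch of }j}\nu(I)^r\ge\sum_jm_j\Big(\frac{d_j}{2N}\Big)^{r-1}.$$

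By the choice of the ordering,

$$\sum_jm_jd_j=\sum_{d\ge1}\Lambda(\{j:d_j\ge d\}),\qquad\sum_jm_jd_j^2=\sum_{d\ge1}(2d-1)\Lambda(\{j:d_j\ge d\}).$$

These identities give both (6) and its additive form. ∎

**Proof of Corollary 2.** The uniform clock above has $c(\nu)\le2d_1/N$, so Theorem 4 gives the upper bound.

The term (6) is necessary even without noise. For the remaining term, a method receives at most $q=\lfloor N/d_1\rfloor$ noisy gradients. On $[-1,1]$, take $f_1(x)=\pm\chi x/\sqrt q$ with a uniformly random sign and $\mathcal N(0,\chi^2)$ noise, and let all other pieces vanish. Every test misjudges the sign with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.15$. The expected error is therefore at least $0.15\chi/\sqrt q$.

The larger of the two lower bounds is at least half their sum. ∎
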